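# Optimal Sensitivity of Gradient-Based Optimizers to the Order of Mini-Batches under a Lipschitz Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

The model returned by Adam, AdamW or SGD depends on the order in which the mini-batches arrive. We determine how small this dependence can be for any gradient-based optimizer that reaches excess empirical risk $\varepsilon$ in $T$ iterations on convex $\gamma$-Lipschitz losses in high dimension. The optimal bounded difference constant has order $\gamma^3/(\varepsilon^2T)$, and the optimal variance of the output has order $\gamma^2/(\varepsilon^2T)$. The lower bounds allow randomization, unlimited memory and advance knowledge of the order. They hold even when the runs being compared use exactly the same mini-batches, equally often.

These rates persist up to a constant multiple of $\gamma^2/\varepsilon^2$ epochs. With $\gamma^2/\varepsilon^2$ shuffled epochs, full-batch gradient descent removes the dependence entirely. Hence an optimizer can be independent of the order only if it is as slow as full-batch gradient descent.

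## 1. Introduction

Adam [2], AdamW [3] and stochastic gradient descent (SGD) read a training set one mini-batch at a time. The empirical risk does not depend on the order of the mini-batches, but the output of these optimizers does. Two runs with the same data and initialization may therefore give different models.

This dependence enters generalization theory through the bounded difference condition (BDC). Its constant $\rho$ bounds the change in a test loss when two entries of the sequence of mini-batch indices are changed. The generalization bound of Akbari *et al.* [4] contains the term $\rho\sqrt T$. Lashkari and Gheibi [1] estimate $\rho$ for Adam and AdamW by exchanging two mini-batches, assuming a convex Lipschitz loss. Their analysis suggests a question about all optimizers: *how small can $\rho$ be for an optimizer that actually minimizes such a loss?*

This paper has four contributions. First, we prove that every optimizer with accuracy $\varepsilon$ has $\rho=\Omega(\gamma^3/(\varepsilon^2T))$, and that a single random exchange already has this effect in root mean square. Second, we prove that the order alone forces a variance of $\Omega(\gamma^2/(\varepsilon^2T))$. Third, we observe that averaging short runs of SGD attains both bounds. Fourth, we find the number of shuffled epochs at which the bounds cease to hold, up to a constant factor. The lower bounds are the main results, and the matching algorithms are classical.

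The proof uses a learning problem in which every accurate output contains a record of the order. Some components of the output can be nonzero only if a particular list of about $\gamma^2/\varepsilon^2$ mini-batches was visited in a particular order. A combinatorial inequality shows that every function with this property is sensitive to a single exchange.

## 2. Related Work

The dependence of an optimizer on its mini-batches has been studied through algorithmic stability [1, 4–7], reproducibility [9], and expansions in the learning rate [10, 11].

In stability theory, the argument of Hardt *et al.* [5] gives $\rho=O(\eta\gamma^2)$ for SGD with a small learning rate $\eta$ on smooth convex losses. With $\eta=1/(\varepsilon T)$, this is $O(\gamma^2/(\varepsilon T))$. Bassily *et al.* [6] showed that SGD loses a factor $\sqrt T$ without smoothness. Their lower bounds concern gradient descent and SGD specifically. Averaging over subsamples is a known way to improve stability [7], and averaging separate SGD runs appears in [8]. Our upper bound uses these two ideas.

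Ahn *et al.* [9] studied the squared distance between two runs of an accurate optimizer and obtained the rate $1/(\varepsilon^2T)$ in several settings. Their lower bounds either draw fresh noise in each run or restrict the iterates to prescribed linear combinations of gradients. Fresh noise is absent when the same data are reordered. Indeed, a learner with full access to the losses could ignore the order.

Nguyen *et al.* [10] bound the order sensitivity of an SGD epoch on smooth losses and reduce it by pairing an order with its reversal. Sweeney [11] shows that the memory of AdamW makes the order matter at first order in the learning rate. Both works analyze particular update rules.

To our knowledge, no lower bound on order sensitivity was previously available for arbitrary gradient-based optimizers. Our construction starts from Nemirovski's chain of hidden directions [12], in the random form used in oracle lower bounds such as [13]. We combine it with a fact from locality-sensitive hashing [14]: the maximizer of many random linear forms nearly identifies the direction at which they are evaluated. The usual chain argument limits the progress of one run. The combination limits what two different runs can have in common.

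## 3. Preliminaries

Let a training set be partitioned into $k$ mini-batches, and let $\ell_z:\mathbb R^K\to\mathbb R$ be the loss on mini-batch $z\in[k]=\{1,\dots,k\}$. An *instance* consists of $k$ convex $\gamma$-Lipschitz losses, each with a fixed choice of subgradient at every point. Norms are Euclidean. The empirical risk is $F=\frac1k\sum_z\ell_z$.

Training follows a random sequence $R=(r_1,\dots,r_T)\in[k]^T$. We call $p=T/k$ the number of epochs.

**Definition 1 (Sampling schemes).** Under *independent sampling*, as in [1], the entries of $R$ are independent and uniform. A *random neighbor* $R'$ is obtained by redrawing one uniformly chosen entry.

Under *reshuffling*, $p$ is an integer and $R$ consists of $p$ independent uniform permutations of $[k]$. A random neighbor is obtained by exchanging the entries at two independent uniform positions of a uniformly chosen epoch.

**Definition 2 (Optimizer).** At iteration $t$, an optimizer chooses $\theta_t\in\mathbb R^K$ and receives the value and subgradient of $\ell_{r_t}$ at $\theta_t$. Its output is $\hat\theta(R)=\theta_{T+1}$. Each $\theta_t$ may be any measurable function of the earlier answers, the whole sequence $R$, and a random seed independent of $R$.

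The optimizer is *$\varepsilon$-accurate* if every instance satisfies
$$\mathbb E\,F(\hat\theta(R))\le\min_{\|\theta\|\le1}F(\theta)+\varepsilon .$$

The definition includes Adam, AdamW and SGD with any schedule, clipping or averaging. Whenever two runs are compared, they share the seed.

**Definition 3 (BDC constant and variance).** For an optimizer and an instance, let
$$\rho=\gamma\sup\|\hat\theta(R)-\hat\theta(R')\|,\qquad V=\tfrac12\,\mathbb E\|\hat\theta(R)-\hat\theta(R'')\|^2 .$$
The supremum is over seeds and over sequences of the scheme that differ in at most two entries. The sequence $R''$ is an independent copy of $R$.

Thus $\rho$ is the smallest BDC constant of $R\mapsto\ell(\hat\theta(R))$ that is valid for all convex $\gamma$-Lipschitz test losses $\ell$. Linear test losses show that no smaller constant works. The quantity $V$ is the variance of the output for a fixed seed, averaged over seeds.

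## 4. Formulation of the Hard Learning Problem

After dividing the losses and $\varepsilon$ by $\gamma$, we may take $\gamma=1$. For $\varepsilon\le1/30$, set
$$n=\lfloor(30\varepsilon)^{-2}\rfloor,\qquad \delta=\frac1{100\,n^{3/2}},\qquad \zeta=\frac{\delta}{100\,T^2},\qquad \kappa=\zeta^2 .$$
Let $\Gamma=T\log(2k)+\log(1/\zeta)$. For sufficiently large absolute constants $C_1,C_2$, take
$$Q=\lceil e^{C_1\Gamma/\kappa}\rceil,\qquad K\ge C_2T^2\zeta^{-2}\log Q. \tag{1}$$
The required dimension is polynomial in $T$, $1/\varepsilon$ and $\log k$.

### 4.1 Loss Functions for the Hard Problem

A *piece* is a triple $\alpha=(z,j,i)\in[k]\times[2n]\times[Q]$, with *batch* $z(\alpha)=z$ and *level* $j(\alpha)=j$. Draw independent vectors $u_1,\dots,u_{2n}$ and $(w_\alpha)_\alpha$ from $\mathcal N(0,I_K/K)$, and put $v_\alpha=u_{j(\alpha)}+w_\alpha$. Define
$$h_z(\theta)=\max\Big\{3\|\theta\|-4,\ \max_{\alpha:\,z(\alpha)=z}\big(\langle v_\alpha,\theta\rangle-j(\alpha)\delta\big)\Big\},\qquad \ell_z=h_z/3. \tag{2}$$

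The subgradient is taken from the first maximal term in a fixed ordering. If this term belongs to $\alpha$, we say that $\alpha$ is *returned*. Let $D_t(R)$ be the set of pieces returned before iteration $t$ in the run on $R$.

All mini-batches share the directions $u_j$, along which the loss can be decreased. The optimizer sees $u_j$ only together with a vector $w_\alpha$ belonging to one piece. It cannot separate the two, so these vectors remain in its output.

## 5. Bounded Difference and Variance Analysis

We use three lemmas, which are proved in the Appendix. Write $\tau=\sqrt{2\log Q/K}$. When $\theta_t(R)\ne0$, write $x_t(R)=\theta_t(R)/\|\theta_t(R)\|$.

**Lemma 1 (Typical instances).** *Fix an optimizer and its seed. With probability at least $1-1/(100\sqrt n)$ over (2), the following hold simultaneously for all sequences and all nonzero iterates, including the outputs.*

- **(P1)** *The Gram matrix of all the vectors $u_j,w_\alpha$ differs from the identity by at most $\zeta$ in each entry.*
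- **(P2)** *For $x=x_t(R)$, every $\alpha\notin D_t(R)$ satisfies $|\langle w_\alpha,x\rangle|\le\zeta$, and every level $j$ satisfies*
$$\Big|\langle u_j,x\rangle-\sum_{\alpha\in D_t(R),\ j(\alpha)=j}\langle w_\alpha,x\rangle\Big|\le\zeta .$$
- **(P3)** *For $x=x_t(R)$, each pair of a batch and a level has a piece with $\langle w_\alpha,x\rangle\ge(1-\kappa)\tau$.*
- **(P4)** *For $x=x_t(R)$, $x'=x_{t'}(R')$ and $\alpha\notin D_t(R)\cup D_{t'}(R')$,*
$$\langle w_\alpha,x+x'\rangle\le(1+\kappa)\tau\|x+x'\| .$$

Let $\tilde\theta(R)$ be the projection of $\hat\theta(R)$ onto the ball of radius 2 about the origin. Define a vector $y(R)$, indexed by pieces, by
$$y_\alpha(R)=\begin{cases}\langle w_\alpha,\tilde\theta(R)\rangle&\text{if }\alpha\in D_{T+1}(R)\text{ and }j(\alpha)>n,\\0&\text{otherwise.}\end{cases}$$
A *word* is a finite list of batch indices. A sequence *contains* a word if the word is a subsequence of it, not necessarily a consecutive one.

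**Lemma 2 (The output records the order).** *Suppose (P1)–(P4) hold.*

1. *The losses $\ell_z$ are convex and 1-Lipschitz. Some $\theta^\circ$ in the unit ball satisfies $h_z(\theta^\circ)\le-0.49/\sqrt n$ for all $z$.*
2. *For all $R$ and $z$, we have $h_z(\hat\theta(R))\ge-\frac{\sqrt T}{n}\|y(R)\|-\frac{0.03}{\sqrt n}$.*
3. *For all $R,R'$, we have $\|y(R)-y(R')\|^2\le4\|\hat\theta(R)-\hat\theta(R')\|^2+10^{-6}T^{-2}$.*
4. *For every piece $\alpha$ there is a word of length $n$, not depending on $R$, such that $y_\alpha(R)=0$ unless $R$ contains that word.*

The next lemma uses a slight extension of reshuffling. In a *block shuffle*, the positions are cut into consecutive blocks of length $d$. Each block is independently filled with a prescribed multiset of indices in uniformly random order. If no index occurs more than $\mu$ times in a block, we say that the *load* is at most $\mu T/d$. A random neighbor exchanges two independent uniform positions of a uniform block. Reshuffling is the case $d=k$, $\mu=1$, with load $p$.

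**Lemma 3 (Subsequence inequality).** *Let $R$ follow independent sampling with $p\le n/72$, or a block shuffle with load at most $n/72$. Suppose a real function $f$ vanishes unless its argument contains a given word of length $n$. For a random neighbor $R'$ and an independent copy $R''$,*
$$\mathbb E(f(R)-f(R'))^2\ge\frac n{16T}\,\mathbb Ef(R)^2,\qquad \mathbb E(f(R)-f(R''))^2\ge\mathbb Ef(R)^2 .$$

Subsection 5.1 derives the lower bounds from these lemmas. Subsection 5.2 gives the matching optimizers.

### 5.1 Arbitrary Optimizers

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $\varepsilon\le\gamma/30$ and $p\le c\gamma^2/\varepsilon^2$, and let $K$ satisfy (1) with $\varepsilon/\gamma$ in place of $\varepsilon$. Under either sampling scheme, every $\varepsilon$-accurate optimizer has an instance on which*
$$\rho\ \ge\ \gamma\big(\mathbb E\|\hat\theta(R)-\hat\theta(R')\|^2\big)^{1/2}\ \ge\ \frac{c\gamma^3}{\varepsilon^2T},\qquad V\ \ge\ \frac{c\gamma^2}{\varepsilon^2T}, \tag{3}$$
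*where $R'$ is a random neighbor of $R$.*

*Under independent sampling, suppose further that $p+\log(2k)\le c\gamma^2/\varepsilon^2$. Then (3) also holds when $R'$ exchanges two random positions of $R$, and $R''$ in the definition of $V$ is a uniform rearrangement of $R$.*

*Proof.* Take $\gamma=1$. We have $n\ge1/(1800\varepsilon^2)$, so $p\le n/72$ when $c$ is small.

By Lemma 1 and Fubini's theorem, we can fix the vectors in (2) so that (P1)–(P4) hold for a set of seeds of probability at least $1-1/(100\sqrt n)$. Call these seeds good. By part 1 of Lemma 2, the losses form an instance. Since $3\varepsilon\le0.1/\sqrt n$, accuracy gives
$$3\,\mathbb EF(\hat\theta(R))\le-0.39/\sqrt n .$$

Let $\mathcal S$ be any set of sequences of probability at least $1-1/(100\sqrt n)$. Let $G$ be the event that the seed is good and $R\in\mathcal S$. We use part 2 of Lemma 2 on $G$, and $h_z\ge-4$ outside $G$. This gives
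$$\frac{\sqrt T}n\,\mathbb E\big[\|y(R)\|\mathbf 1_G\big]\ge\frac{0.39-0.03-0.08}{\sqrt n}\ge\frac1{4\sqrt n}.$$
By Jensen's inequality,
$$\mathbb E\big[\|y(R)\|^2\mathbf 1_G\big]\ge\frac n{16T}. \tag{4}$$

First let $\mathcal S$ contain all sequences. For each good seed, part 4 of Lemma 2 lets us apply Lemma 3 to every coordinate $y_\alpha$. Summing over $\alpha$, averaging over seeds and using (4), we obtain
$$\mathbb E\big[\|y(R)-y(R')\|^2\mathbf 1_G\big]\ge\frac{n^2}{256T^2},\qquad \mathbb E\big[\|y(R)-y(R'')\|^2\mathbf 1_G\big]\ge\frac n{16T}. \tag{5}$$
Part 3 of Lemma 2 now yields
$$\mathbb E\|\hat\theta(R)-\hat\theta(R')\|^2\ge\frac{n^2}{1100\,T^2},\qquad V\ge\frac n{130\,T}.$$
This proves (3).

For the last assertion, let $\mathcal S$ consist of the sequences in which no index occurs more than $n/72$ times. If $n/72\ge2ep$, the Chernoff bound gives $\mathbb P(R\notin\mathcal S)\le k2^{-n/72}$. For small $c$, the additional assumption ensures this condition and makes the probability at most $1/(100\sqrt n)$. Hence (4) applies.

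Conditionally on its multiset of entries, $R$ is a block shuffle with one block. On $\mathcal S$ its load is at most $n/72$. Applying Lemma 3 conditionally gives (5) again, and the rest of the proof is unchanged. ∎

**Corollary 1.** *Let $\varepsilon\le\gamma/30$ and let $K$ be as in Theorem 1. There is an absolute constant $c'>0$ such that the following hold for every $\varepsilon$-accurate optimizer, including any accurate tuning of Adam or AdamW.*

1. *If its output under reshuffling is independent of the order on every instance, it uses more than $c'\gamma^2/\varepsilon^2$ epochs.*
2. *If $\rho\sqrt T\le\varepsilon$ on every instance, then $T\ge c'\min\{(\gamma/\varepsilon)^6,\ k(\gamma/\varepsilon)^2\}$.*

*Proof.* Unless $T>ck\gamma^2/\varepsilon^2$, Theorem 1 gives an instance with $\rho\sqrt T\ge c\gamma^3/(\varepsilon^2\sqrt T)>0$. Both statements follow. ∎

The second statement limits what the generalization bound of [4] can certify for this class of losses, whichever optimizer is used.

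The bound stated for Adam in [1, Section 5.1] is proportional to $\eta\gamma^2/k^2$. For fixed $T$ and hyper-parameters it tends to zero as $k$ grows, while (3) does not depend on $k$. So for large $k$ and high dimension, that bound cannot hold for a tuning of Adam that is accurate on all convex Lipschitz losses.

### 5.2 Averaged and Full-Batch Optimizers

Let $\varepsilon\le\gamma$ and $L=\lceil4\gamma^2/\varepsilon^2\rceil$. Select as many disjoint windows of $L$ consecutive iterations as possible. Under reshuffling, keep each window inside one epoch.

In each window, run SGD from the origin with learning rate $1/(\gamma\sqrt L)$ and projection onto the unit ball, and average its $L$ query points. The *averaged optimizer* returns the mean of these window outputs.

**Theorem 2.** *The following hold in every dimension.*

1. *Assume independent sampling with $T\ge L$, or reshuffling with $k\ge8\gamma L/\varepsilon$. The averaged optimizer is $\varepsilon$-accurate, and on every instance*
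$$\rho\le8\gamma L/T,\qquad V\le4L/T .$$
2. *Under reshuffling with $p\ge\gamma^2/\varepsilon^2$, there is an $\varepsilon$-accurate optimizer with $\rho=V=0$ on every instance.*

*Proof.* Let $\theta^*$ minimize $F$ on the unit ball. A projected subgradient step with learning rate $\eta$ satisfies
$$2\eta\big(\ell_{r_t}(\theta_t)-\ell_{r_t}(\theta^*)\big)\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2+\eta^2\gamma^2 .$$
Summing over a window gives
$$\frac1L\sum_t\big(\ell_{r_t}(\theta_t)-\ell_{r_t}(\theta^*)\big)\le\frac\gamma{\sqrt L}\le\frac\varepsilon2. \tag{6}$$

Under independent sampling, the expected summand is $\mathbb EF(\theta_t)-F(\theta^*)$. Under reshuffling, the law of $r_t$ given the earlier indices of its window is within total variation $L/k$ of uniform. Since $|\ell_z(\theta_t)-\ell_z(\theta^*)|\le2\gamma$, this changes the expectation by at most $4\gamma L/k\le\varepsilon/2$. Convexity gives accuracy in both cases.

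There are $m\ge T/(2L)$ windows. Changing two entries affects at most two window outputs, each by at most 2. Hence $\rho\le4\gamma/m$.

Under independent sampling the window outputs are independent, so $V\le1/m$. Under reshuffling, different epochs are independent. Two windows in one epoch use a uniform pair of disjoint $L$-subsets of $[k]$, in conditionally independent orders. The disjointness graph on these subsets has eigenvalues $(-1)^i\binom{k-L-i}{L-i}$ for $0\le i\le L$, with $i=0$ corresponding to the constant functions [15]. After division by the degree, all the others have modulus at most $L/(k-L)$. The covariance of two window outputs, summed over coordinates, is therefore at most $L/(k-L)$. Each window shares its epoch with at most $(k-L)/L$ others, so $V\le2/m$. This proves part 1.

For part 2, hold the query point fixed during each epoch. The mean of the answers is a subgradient of $F$ that does not depend on the order. Take one projected step per epoch, with learning rate $1/(\gamma\sqrt p)$, and return the average query point. The calculation in (6) bounds the error by $\gamma/\sqrt p\le\varepsilon$. ∎

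**Corollary 2.** *Let $\varepsilon\le\gamma/30$, let $K$ be as in Theorem 1, and suppose $L\le T\le ck\gamma^2/\varepsilon^2$. Under independent sampling, the smallest worst-case values among $\varepsilon$-accurate optimizers are*
$$\rho=\Theta\Big(\frac{\gamma^3}{\varepsilon^2T}\Big),\qquad V=\Theta\Big(\frac{\gamma^2}{\varepsilon^2T}\Big).$$
*The same holds under reshuffling when $k\ge8\gamma L/\varepsilon$.*

*Proof.* Combine Theorems 1 and 2. ∎

Under reshuffling with this many mini-batches, the optimal variance thus decreases like $1/T$ until it is of order $1/k$. It becomes zero after a further constant-factor increase in the number of epochs. The optimal $\rho$ is larger, by a factor of order $\gamma/\varepsilon$, than the bound that [5] gives for smooth losses.

## 6. Conclusion

We determined the least possible sensitivity of an accurate gradient-based optimizer to the order of its mini-batches on convex Lipschitz losses. At fixed accuracy, the BDC constant is cubic in the Lipschitz constant. No use of momentum, adaptivity or memory improves on averaging short SGD runs by more than a constant factor, until the number of epochs is comparable to that of full-batch gradient descent.

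The lower bound is a worst-case statement for nonsmooth losses in high dimension. The optimal rates for a prescribed dimension or smoothness remain open. Under reshuffling, the lower bound holds for every $k$, but we have matched it only when $k$ is at least of order $(\gamma/\varepsilon)^3$.

## A. Appendix: Proofs of Lemmas

### A.1 Proof of Lemma 1

Let $W=2n+2nkQ$ be the number of Gaussian vectors.

**(P1).** Bernstein's inequality and a union bound give failure probability at most $2W^2e^{-c_0K\zeta^2}$, where $c_0>0$ is absolute.

To handle adaptivity, call $(R,t,\sigma)$ a *formal transcript* if $t\le T+1$ and $\sigma$ lists $t-1$ terms of (2), each a piece or the norm term. Run the optimizer while answering with the value and gradient of the listed terms, divided by 3, whether or not they are maximal. The gradient of the norm at zero is taken to be zero.

The resulting $\theta_t$ depends only on the vectors $v_\alpha$ with $\alpha$ in the set $D$ of listed pieces. Every actual iterate arises in this way, with $D=D_t(R)$. The number of formal transcripts is at most
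$$\Lambda=k^T(T+1)W^T,\qquad \log\Lambda=O(T\log Q).$$

**(P2).** Fix a formal transcript. Each $w_\alpha$ with $\alpha\notin D$ is independent of $\theta_t$. Consider also
$$\xi_j=u_j-\sum_{\alpha\in D,\ j(\alpha)=j}w_\alpha .$$
For $\alpha\in D$ of level $j$, its covariance with $v_\alpha=u_j+w_\alpha$ is $I_K/K-I_K/K=0$. Its covariance with the vectors of other levels is also zero. By joint Gaussianity, $\xi_j$ is independent of $\theta_t$. Its own covariance is at most $(T+1)I_K/K$. Thus (P2) fails with probability at most
$$2\Lambda W\exp\big(-K\zeta^2/(2T+2)\big).$$

**(P3).** Fix a formal transcript, a batch and a level. At least $Q-T\ge Q/2$ of the corresponding vectors $w_\alpha$ are jointly independent of $\theta_t$. A standard Gaussian exceeds $s\ge1$ with probability at least $e^{-s^2/2}/(6s)$. Taking $s=(1-\kappa)\sqrt{2\log Q}$, we find that (P3) fails with probability at most
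$$2nk\Lambda\exp\Big(-\frac{Q^\kappa}{17\sqrt{\log Q}}\Big).$$

**(P4).** Fix $\alpha,R,R',t,t'$, and perform both runs with the piece $\alpha$ deleted from (2). These runs are independent of $w_\alpha$. Their directions therefore violate the inequality in (P4) with probability at most $Q^{-(1+\kappa)^2}\le Q^{-1-2\kappa}$.

If $\alpha\notin D_t(R)\cup D_{t'}(R')$, the deletion changes none of the earlier answers, and hence changes neither of the two iterates. So (P4) fails with probability at most
$$2nk\,k^{2T}(T+1)^2Q^{-2\kappa}.$$

Finally, each of $n$, $T$ and $k^T$ is at most $e^\Gamma$, while $Q^\kappa\ge e^{C_1\Gamma}$ and $\log Q\le2C_1e^{3\Gamma}$. A large $C_1$ makes each of the last two failure probabilities at most $1/(400\sqrt n)$. A large $C_2$ then does the same for the first two. ∎

### A.2 Proof of Lemma 2

**Part 1.** By (P1), $\|v_\alpha\|<2$. Thus $h_z$ is a maximum of convex 3-Lipschitz functions. Set
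$$\theta^\circ=-\frac1{2\sqrt n}\sum_{j=1}^{2n}u_j .$$
Since $n\zeta\le10^{-4}$, property (P1) gives $\|\theta^\circ\|^2\le\frac12+n\zeta\le1$ and
$$\langle v_\alpha,\theta^\circ\rangle\le-\frac{1-4n\zeta}{2\sqrt n}\le-\frac{0.49}{\sqrt n}.$$
The norm term in (2) is at most $-1$ at this point.

**Part 2.** If $\|\hat\theta\|>2$, then $h_z(\hat\theta)>0$ and the claim holds. Otherwise $\hat\theta=\tilde\theta$. By (P3), every level of batch $z$ has a piece with $\langle w_\alpha,\hat\theta\rangle\ge0$. This is also true when $\hat\theta=0$. For each $j>n$, property (P2) then gives
$$h_z(\hat\theta)\ge\langle u_j,\hat\theta\rangle-2n\delta\ge\sum_{j(\alpha)=j}y_\alpha(R)-2\zeta-2n\delta .$$
Average over these $n$ levels. The vector $y(R)$ has at most $T$ nonzero entries, so $\sum_\alpha y_\alpha(R)\ge-\sqrt T\|y(R)\|$. Since $2\zeta+2n\delta\le0.03/\sqrt n$, the claim follows.

**Part 3.** Let $U$ be the set of pieces of level above $n$ returned in at least one of the two runs. Then $|U|\le2T$, and both $y(R)$ and $y(R')$ vanish outside $U$. For $\alpha\in U$, property (P2) gives
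$$\big|y_\alpha(R)-y_\alpha(R')-\langle w_\alpha,\tilde\theta(R)-\tilde\theta(R')\rangle\big|\le2\zeta .$$
By (P1), the Gram matrix of $(w_\alpha)_{\alpha\in U}$ has operator norm at most $1+2T\zeta\le2$. Hence
$$\|y(R)-y(R')\|^2\le4\|\tilde\theta(R)-\tilde\theta(R')\|^2+16T\zeta^2 .$$
The projection is nonexpansive and $16T\zeta^2\le10^{-6}T^{-2}$, which proves the claim.

**Part 4.** Let $\alpha$ have level $j\ge2$, and suppose that some run returns it. We show that it has a *parent*: a piece of level $j-1$ or $j$ that every run returning $\alpha$ has returned before its first return of $\alpha$.

Choose one run $R$ that returns $\alpha$, for the first time at iteration $t$. Write $\theta=\theta_t(R)$. We have $\theta\ne0$, because level 1 wins at the origin. We have $\|\theta\|\le4$, because otherwise the norm term wins. Put $x=\theta/\|\theta\|$.

By (P3), the same batch has a piece $\alpha'$ of level $j-1$ with $\langle w_{\alpha'},x\rangle\ge0$. By (P2), $|\langle w_\alpha,x\rangle|\le\zeta$. Since the term of $\alpha$ in (2) is at least that of $\alpha'$,
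$$\langle u_j-u_{j-1},x\rangle\ge\delta/4-\zeta .$$
Applying (P2) to both levels gives
$$\sum_{\beta\in D_t(R),\ j(\beta)\in\{j-1,j\}}|\langle w_\beta,x\rangle|\ \ge\ \delta/4-3\zeta\ \ge\ 22T\zeta .$$
The sum has at most $T$ terms. Fix a piece $\beta$ in it with $|\langle w_\beta,x\rangle|\ge22\zeta$.

Now let any run $R'$ return $\alpha$ for the first time at iteration $t'$. Its query is also nonzero, so we can put $x'=x_{t'}(R')$. In both runs, $\alpha$ is maximal within its batch and level. By (P3), both $\langle w_\alpha,x\rangle$ and $\langle w_\alpha,x'\rangle$ are at least $(1-\kappa)\tau$. Since both are first returns, (P4) applies and gives $\|x+x'\|\ge2(1-\kappa)/(1+\kappa)$. Consequently,
$$\|x-x'\|^2=4-\|x+x'\|^2\le16\kappa=16\zeta^2 .$$
As $\|w_\beta\|\le2$, it follows that $|\langle w_\beta,x'\rangle|\ge22\zeta-8\zeta>\zeta$. By (P2), $\beta\in D_{t'}(R')$. Thus $\beta$ is a parent of $\alpha$.

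If $\alpha$ has level above $n$ and is returned in some run, we can take parents $n-1$ times. This gives fixed pieces $\alpha_1,\dots,\alpha_n=\alpha$ whose first returns occur in this order in every run that returns $\alpha$. A piece is returned only when its own batch is visited. Every such sequence therefore contains the word $z(\alpha_1),\dots,z(\alpha_n)$.

For all other pieces, $y_\alpha$ is identically zero and any word will do. ∎

### A.3 Proof of Lemma 3

Let the word be $z_1,\dots,z_n$, and let $A$ be the set of sequences containing it. For a block shuffle, write $p=\mu T/d$. For independent sampling, put $d=k$. In both cases $R$ is uniform on its support, and a random neighbor is obtained by one of $Td$ equally likely *moves*.

**The first inequality.** For $R\in A$, put $s_0=0$, and let $s_l$ be the first position after $s_{l-1}$ that holds $z_l$. Call these the greedy positions. Call $l$ *short* if $s_l-s_{l-1}\le4T/n$. The gaps sum to at most $T$, so at least $3n/4$ indices are short.

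We mark some moves starting in $A$ so that:

- at least $(n/4-p)d$ marked moves start at each $R\in A$;
- at most $4pd$ marked moves end at any given sequence.

*Independent sampling.* Mark every move that redraws a position $s_l$ with $l$ short. There are at least $3nk/4$ of these from each $R\in A$. Such a move preserves the greedy positions of $z_1,\dots,z_{l-1}$. Thus its endpoint and $l$ determine $s_{l-1}$, leaving at most $4T/n$ choices for $s_l$. Writing $z_l$ in that position recovers $R$ and the move. At most $n\cdot4T/n=4pd$ marked moves therefore share an endpoint.

*Block shuffle.* A move is an ordered pair of positions in one block. Mark $(s_l,t)$ if $l$ is short and the exchange preserves the greedy positions of $z_1,\dots,z_{l-1}$. There are at least $3nd/4$ pairs with $l$ short. Such a pair can be unmarked only in two ways.

1. We have $t=s_i$ for some $i<l$. If the blocks contain $n_1,n_2,\dots$ greedy positions, the number of these pairs is at most $\sum_b\binom{n_b}2\le nd/2$.
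2. We have $s_{i-1}<t<s_i$ and $z_i=z_l$ for some $i<l$. Here $t$ determines $z_i$, and its block has at most $\mu$ positions with that index. The number of these pairs is at most $T\mu=pd$.

At least $(n/4-p)d$ pairs remain marked. Given the endpoint of a marked move, there are $n$ choices for $l$ and then at most $4T/n$ for $s_l$. There are at most $\mu$ choices for $t$, since it lies in the same block and now holds $z_l$. These choices determine $R$ and the move. Their number is at most $4T\mu=4pd$.

In either case, sum the inequality
$$f(R)^2\le2f(R')^2+2(f(R)-f(R'))^2$$
over all marked moves, and divide by the number of sequences. Since $f$ vanishes outside $A$,
$$(n/4-p)\,d\;\mathbb Ef^2\le8pd\;\mathbb Ef^2+2Td\;\mathbb E(f(R)-f(R'))^2 .$$
The assumption $p\le n/72$ gives $n/4-9p\ge n/8$. This proves the first inequality.

**The second inequality.** Under independent sampling,
$$\mathbb P(A)\le\binom Tnk^{-n}\le p^n/n! .$$
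For a block shuffle, regard the entries of each block as distinct labeled cards. A word of length $a$ can be assigned to distinct cards of one block in at most $\mu^a$ ways. Each assignment is in the correct order with probability $1/a!$. Summing over the ways to split the word among the blocks gives
$$\mathbb P(A)\le\sum_{a_1+\dots+a_{T/d}=n}\ \prod_b\frac{\mu^{a_b}}{a_b!}=\frac{p^n}{n!}.$$

In both cases $\mathbb P(A)\le(ep/n)^n\le1/2$. By the Cauchy–Schwarz inequality, $(\mathbb Ef)^2\le\mathbb P(A)\,\mathbb Ef^2$. Therefore
$$\mathbb E(f(R)-f(R''))^2=2\big(\mathbb Ef^2-(\mathbb Ef)^2\big)\ge\mathbb Ef^2 .\qquad∎$$
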